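\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\vi}{{\sf V}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{Violator Spaces: Removing Cycles by Raising the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} introduced
\emph{violator spaces} and proved that the acyclic ones are the
\emph{LP-type problems}. We ask whether cycles can be removed by allowing
larger bases. Is every violator space of combinatorial dimension $\delta$
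\emph{refined} by an LP-type problem of dimension bounded in terms of
$\delta$, in the sense that adding a violator always increases the value?
The answer is no. With $n$ constraints, dimension $O(\delta^2\log n)$ always
suffices, and for $\delta\ge2$ and $n\ge\delta^{11}$, dimension
$\Omega(\delta^2\log n/\log^2\delta)$ can be necessary. For each fixed
$\delta\ge2$, the worst case is therefore $\Theta(\log n)$. Logarithmic
dimension is needed even for some \emph{$\mathrm P$-matrix generalized linear
complementarity problems} with three blocks, and for some unique sink
orientations of three-dimensional grids. On these instances, no rule for
maintaining a working set of at most $\log_3n$ constraints ensures
termination if an adversary selects the violators that enter it.

\medskip\noindent
\emph{Key words:} violator space, LP-type problem, combinatorial dimension,
subcube partition, generalized linear complementarity problem, unique sink
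orientation
\end{abstract}

\section{Introduction}

The LP-type problems of Sharir and Welzl \cite{SW} isolate two properties of
linear programming that many geometric optimization problems share. A problem
that has them, and whose solutions are determined by a bounded number of
constraints, can be solved with an expected linear number of primitive
operations \cite{SW,Clarkson}.

\begin{defn}
An \emph{LP-type problem} $(H,w)$ consists of a finite set $H$ of constraints
and a function $w$ from $2^H$ to a linearly ordered set. For
$F\subseteq G\subseteq H$ and $h\in H$, we require $w(F)\le w(G)$
(\emph{monotonicity}), and that $w(F)=w(G)<w(G\cup\{h\})$ implies
$w(F)<w(F\cup\{h\})$ (\emph{locality}). We write
$\vi_w(G)=\{h\in H\colon w(G\cup\{h\})>w(G)\}$.
\end{defn}

G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} \cite{GMRS} dropped the
values and kept only the sets of violated constraints.

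\begin{defn}
A \emph{violator space} $(H,\vi)$ consists of a finite set $H$ and a mapping
$\vi\colon2^H\to2^H$. For $F\subseteq G\subseteq H$, we require
$G\cap\vi(G)=\emptyset$ (\emph{consistency}), and that
$G\cap\vi(F)=\emptyset$ implies $\vi(G)=\vi(F)$ (\emph{locality}). A
\emph{basis} of $G$ is an inclusion-minimal $B\subseteq G$ with
$\vi(B)=\vi(G)$. The \emph{(combinatorial) dimension} is the maximum size of
a basis of any set.
\end{defn}

Every $(H,\vi_w)$ is a violator space, and its bases and dimension are those
of the LP-type problem. The spaces of this form are exactly the
\emph{acyclic} ones \cite{GMRS}. Clarkson's algorithms do not need acyclicity
\cite{GMRS,BG}. The principal application in \cite{GMRS} is to unique sink
orientations (USO) of grids \cite{GMR}, and through them to the
$\mathrm P$-matrix generalized linear complementarity problem (GLCP) with a
fixed number of blocks. Both can be cyclic.

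A cycle, however, only tells us that no $w$ has \emph{exactly} the prescribed
violators. To solve a problem by LP-type methods, it is enough to have
$\vi(G)\subseteq\vi_w(G)$ for all $G$, with $w$ of small dimension. This is a
much weaker demand. The cyclic example in \cite[Section~3.1]{GMRS} has three
constraints and dimension 3, so $w(G)=|G|$ meets the demand without any
increase in dimension. It is thus conceivable that every violator space of
fixed dimension is a coarsening of an LP-type problem of some larger fixed
dimension. We ask whether this is so, and more generally, \emph{how much
dimension it costs to remove all cycles}.

We determine the cost up to a factor $O(\log^2\delta)$. For dimension
$\delta\ge2$ and $n\ge\delta^{11}$ constraints, its worst case lies between
$\Omega(\delta^2\log n/\log^2\delta)$ and $O(\delta^2\log n)$. In particular,
no function of $\delta$ bounds it. We also show that the cost is
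$\Theta(\log n)$ in the worst case for $\mathrm P$-matrix GLCP with three
blocks. Hence the application in \cite{GMRS} cannot be obtained by
translating the GLCP, row by row, into an LP-type problem of fixed dimension.

Our question is modeled on one of Matou\v{s}ek and \v{S}kovro\v{n}
\cite{MS,Mat}, who showed that removing \emph{degeneracy} from an LP-type
problem can force the dimension up by a constant factor. Their problems are
acyclic from the start. The closest results on cycles that we know come from
learning theory. Zhou, Rong and Lin \cite{ZRL} give a concept class with a
stable compression scheme of size two, for which schemes that take the first
available message in a fixed order need size three; products make the additive
gap unbounded. Simon \cite{Simon} obtains a logarithmic gap between no-clash
and recursive teaching from random tournaments. No-clash teaching asks for
small witnesses only for the concepts of a class, whereas a violator space
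must supply a small basis for every subset of $H$. We also use ideas from
query complexity, which are credited where they appear.

Section~\ref{sec:results} makes the question precise and states the theorems.
The upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:nested}
gives the lower bound in dimension two, and Section~\ref{sec:partitions} uses
that construction as a building block for large $\delta$.
Section~\ref{sec:glcp} treats complementarity problems and grids; it does not
depend on Section~\ref{sec:partitions}.

\section{Structural Results}\label{sec:results}

\subsection{Refinements}

We use the following fact from \cite[Section~3.2]{GMRS}. In an LP-type
problem, for $F\subseteq G$,
\begin{equation}\label{eq:fact}
w(F)=w(G)\iff\vi_w(F)=\vi_w(G)\iff G\cap\vi_w(F)=\emptyset .
\end{equation}

\begin{defn}
An LP-type problem $(H,w)$ \emph{refines} the violator space $(H,\vi)$ if
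$\vi(G)\subseteq\vi_w(G)$ for all $G\subseteq H$. The \emph{LP-type dimension}
$\lambda(H,\vi)$ is the smallest dimension of a refinement. Its maximum over
all violator spaces with dimension at most $\delta$ and at most $n$
constraints is denoted by $\lambda(\delta,n)$.
\end{defn}

Equivalently, $w$ refines $\vi$ if $F\subseteq G$ and $w(F)=w(G)$ imply
$\vi(F)=\vi(G)$. Indeed, a refinement has this property by \eqref{eq:fact} and
locality. Conversely, $h\in\vi(G)$ gives $\vi(G\cup\{h\})\ne\vi(G)$ by
consistency, so the property forces $h\in\vi_w(G)$. Thus we only ask that
solving a subproblem for $w$ also solves it for $\vi$.

The function $w(G)=|G|$ is always a refinement. The LP-type dimension is at
least the combinatorial dimension, with equality for acyclic spaces. Nothing
is gained by allowing auxiliary constraints, or by translating each constraint
into several:

\begin{lem}\label{lem:translate}
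Let $(H',w')$ be an LP-type problem of dimension $d$, let $A\subseteq H'$, and
let $\varphi\colon H\to2^{H'}$. Put $\Phi(G)=A\cup\bigcup_{h\in G}\varphi(h)$.
Then $w=w'\circ\Phi$ defines an LP-type problem on $H$ of dimension at
most~$d$.
\end{lem}

\begin{proof}
Monotonicity is inherited. If $F\subseteq G$ and $w(F)=w(G)$, then $\Phi(F)$
and $\Phi(G)$ have the same set $U$ of violators. By \eqref{eq:fact}, each of
$h\in\vi_w(F)$ and $h\in\vi_w(G)$ is equivalent to
$\varphi(h)\cap U\ne\emptyset$, which proves locality. Finally, a basis of
$\Phi(G)$ lies in $\Phi(B)$ for some $B\subseteq G$ with $|B|\le d$, and then
$w(B)=w(G)$.
\end{proof}

Here is our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that
\begin{enumerate}
\item[(i)] $\lambda(\delta,n)\le1+2\delta^2\ln(en/\delta)$ for
$1\le\delta\le n$;
\item[(ii)] $\lambda(2,n)>\log_4n$ for $n\ge4$;
\item[(iii)] $\lambda(\delta,n)\ge c\,\delta^2\log n/\log^2\delta$ for
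$\delta\ge2$ and $n\ge\delta^{11}$.
\end{enumerate}
\end{thm}

Dimension two is the first case in which anything happens. In dimension one,
we can list $H$ as $b_n,\dots,b_1$ so that
$\vi(\{b_j\})=\vi(\{b_1,\dots,b_j\})$ for all $j$. Then
$w(G)=\max\{j\colon b_j\in G\}$, with $w(\emptyset)=0$, is a refinement of
dimension one.

\subsection{Traps}

All our lower bounds come from one kind of obstruction. It is analogous to the
families by which Atserias and Dalmau \cite{AD} characterize resolution width.

\begin{defn}
A nonempty family $\cT\subseteq2^H$ is a \emph{$d$-trap} if for every
$G\in\cT$ and every $S\subseteq G$ with $|S|<d$ and $\vi(S)=\vi(G)$, there is
$G'\in\cT$ with
\[
S\subseteq G'\quad\text{and}\quad G'\cap\vi(G)\ne\emptyset .
\]
A set is \emph{trapped} if it is contained in a member of $\cT$.
\end{defn}

\begin{lem}\label{lem:trap}
Suppose that $(H,\vi)$ has a $d$-trap. Then every trapped set $S$ with $|S|<d$
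has a violator $h$ such that $S\cup\{h\}$ is trapped. Moreover,
$\lambda(H,\vi)\ge d$.
\end{lem}

\begin{proof}
Let $S\subseteq G\in\cT$. If $G$ meets $\vi(S)$, choose $h$ in the
intersection. Otherwise $\vi(S)=\vi(G)$ by locality, and we choose
$h\in G'\cap\vi(G)$.

Given a refinement $w$, take a trapped set of maximum value, and let $S$ be a
basis of it with respect to $w$. Then $S$ is trapped and has the same value.
If $|S|<d$, the first part yields a trapped set of larger value, which is
impossible.
\end{proof}

Traps occur in the concrete problems studied in \cite{GMRS}. The relevant
definitions are recalled in Section~\ref{sec:glcp}.

\begin{thm}\label{thm:glcp}
For every $k\ge0$, there is a $\mathrm P$-matrix GLCP with three blocks and
$n=3^{k+1}$ rows whose violator space has a $(k+3)$-trap. Its combinatorial
dimension is $3$, and its LP-type dimension is at least $\log_3n+2$. There is
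also a USO of the grid with three blocks of size $3^k+1$ whose violator space
has a $(k+3)$-trap.
\end{thm}

This has a consequence that does not mention LP-type problems. An
\emph{exchange method} starts with the working set $S=\emptyset$. As long as
$\vi(S)\ne\emptyset$, it is handed some $h\in\vi(S)$ and replaces $S$ by a
subset of $S\cup\{h\}$. It may use randomness, the history, and full knowledge
of the instance. For a linear program, keeping a basis ensures termination
whichever violators are supplied.

\begin{cor}
On the GLCP of Theorem~\ref{thm:glcp}, an adversary who supplies the violators
can make every exchange method run forever, if the method keeps at most
$\log_3n+1$ rows between rounds. Conversely, every violator space with $n$
constraints and dimension $\delta\ge1$ has an exchange method that keeps at
most $1+2\delta^2\ln(en/\delta)$ constraints and always terminates.
\end{cor}

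\begin{proof}
By Lemma~\ref{lem:trap}, the adversary can keep the working set trapped. For
the converse, keep a basis of $S\cup\{h\}$ with respect to the refinement from
Theorem~\ref{thm:main}(i). Its value increases in every round.
\end{proof}

\section{Violator Spaces yield LP-type Problems}\label{sec:upper}

To prove Theorem~\ref{thm:main}(i), we determine $\vi(G)$ by asking questions
of the form ``is $h\in G$?'', in such a way that few answers are positive. The
elimination argument is of the kind used by Aho, Ullman and Yannakakis
\cite{AUY}; a close relative for subcube partitions appears in \cite{FHRSV}.

\begin{lem}\label{lem:tree}
Let $(H,\vi)$ have at most $n$ constraints and dimension at most $\delta$,
where $1\le\delta\le n$. Some decision tree computes $G\mapsto\vi(G)$ with at
most $1+2\delta^2\ln(en/\delta)$ positive answers on every path.
\end{lem}

\begin{proof}
At a node of the tree, let $Y$ and $Z$ be the sets of constraints with
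positive and negative answers so far, and put
\[
\cU=\{\vi(G)\colon Y\subseteq G\subseteq H\setminus Z\},\qquad m=|\cU| .
\]
If $m=1$, the node is a leaf. Otherwise, for each $U\in\cU$, choose a set $G$
that puts $U$ into $\cU$, and a basis $B_U$ of it. We have
$B_U\cap Z=\emptyset$ and $U\cap Y=\emptyset$.

For distinct $U,U'\in\cU$, at least one of $B_U\cap U'$ and $B_{U'}\cap U$ is
nonempty, since otherwise consistency and locality would give
$U=\vi(B_U\cup B_{U'})=U'$. By averaging, some $B_U$ meets at least $(m-1)/2$
members of $\cU$. Hence some $h\in B_U$ lies in at least $(m-1)/(2\delta)>0$
members. In particular $h\notin Y\cup Z$, and we ask about $h$.

A positive answer eliminates all members of $\cU$ containing $h$, so it
multiplies $m-1$ by at most $1-1/(2\delta)$. A negative answer does not
increase $m$. At the root,
$m\le\sum_{i\le\delta}\binom ni\le(en/\delta)^\delta$. Just before the $y$-th
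positive answer we therefore have
\[
1\le m-1\le(en/\delta)^\delta e^{-(y-1)/(2\delta)},
\]
which gives the bound on $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $w(G)$ be the sequence of answers for $G$. Order these sequences
lexicographically, with ``no'' smaller than ``yes''. If $F\subseteq G$, the
first question on which the two sets differ is answered positively by $G$, so
$w$ is monotone.

If $G$ reaches the leaf $(Y,Z)$, then the sets of value $w(G)$ are those
between $Y$ and $H\setminus Z$. Thus $\vi_w(G)=Z$ depends only on $w(G)$,
which gives locality, and $Y$ is the unique basis of $G$. Since the leaf
determines $\vi(G)$, we have a refinement. Lemma~\ref{lem:tree} bounds its
dimension.
\end{proof}

\section{Nested Cycles}\label{sec:nested}

The idea behind the lower bounds is that a cycle can be broken by remembering
one extra constraint, but that $k$ cycles nested inside each other require $k$
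extra constraints.

\subsection{Preliminaries on Words}

Let $q\in\{3,4\}$. For distinct words $x,y\in\Z_q^k$, let $j$ be the first
position in which they differ. We write $y\prec x$ if $y_j=x_j-1$ in $\Z_q$.
This relation has cycles, but $y\prec x$ and $x\prec y$ never hold together.

\begin{lem}\label{lem:escape}
Let $x\in\Z_q^k$, and let $X$ be a set of fewer than $k$ words $y\prec x$.
Then there is a word $x'$ such that $y\prec x'$ for all $y\in X\cup\{x\}$.
\end{lem}

\begin{proof}
Choose a position $j$ that is not the first point of difference between $x$
and any word of $X$. Obtain $x'$ by adding 1 to $x_j$. A word of $X$ that
leaves $x$ before position $j$ leaves $x'$ in the same way. Every other word
$y\in X\cup\{x\}$ agrees with $x$ up to and including position $j$. It first
differs from $x'$ there, with $y_j=x'_j-1$.
\end{proof}

\subsection{A Space of Dimension Two}\label{sec:dimtwo}

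Fix $k\ge1$ and a nonempty, finite, linearly ordered set $L$ of \emph{marks}.
(More than one mark will be needed only in Section~\ref{sec:partitions}.) The
set of constraints is $H=\Z_4^k\times L$.

We assign a \emph{state} $\st(G)$ to every nonempty $G\subseteq H$. Start with
the empty word $u$. While $u$ is shorter than $k$, let $A$ be the set of
letters $a$ such that $ua$ is a prefix of a word occurring in $G$.
\begin{itemize}
\item If two letters of $A$ differ by 2, stop and put $\st(G)=u$.
\item Otherwise $A=\{a\}$ or $A=\{a-1,a\}$ for a unique $a$. Append $a$ to $u$.
\end{itemize}
If $u$ reaches length $k$, put $\st(G)=(u,\mu)$, where $\mu$ is the smallest
mark with $(u,\mu)\in G$. The empty set has a separate state $\bot$.

Each state tolerates a set of constraints. We put $C(\bot)=\emptyset$ and
\begin{align*}
C(u)&=\{(y,\nu)\colon y_1\cdots y_{|u|}=u\ \text{ or }\
y_1\cdots y_{|u|}\prec u\}\qquad(|u|<k),\\
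C(x,\mu)&=\{(y,\nu)\colon y\prec x,\ \text{ or }\ y=x\text{ and }\nu\ge\mu\},
\end{align*}
and we define $\vi(G)=H\setminus C(\st(G))$.

\begin{lem}\label{lem:state}
For all $F,G\subseteq H$, the following hold.
\begin{enumerate}
\item[(i)] $G\subseteq C(\st(G))$.
\item[(ii)] If $F\subseteq G\subseteq C(\st(F))$, then $\st(G)=\st(F)$.
\item[(iii)] Some $B\subseteq G$ with $|B|\le2$ has $\st(B)=\st(G)$.
\end{enumerate}
Consequently, $(H,\vi)$ is a violator space of dimension at most $2$, and the
set $C(x,\mu)$ has state $(x,\mu)$.
\end{lem}

\begin{proof}
The cases involving $\bot$ are immediate. For (i), a word of $G$ that leaves
$u$ at a step where $a$ is appended has the letter $a-1$ there. If $u$ reaches
length $k$, all marks occurring with $u$ are at least the selected one.

For (ii), run the procedure on $F$ and $G$ together. When $a$ is appended for
$F$, the letter set for $G$ contains $a$ and is contained in $\{a-1,a\}$, so
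$a$ is appended for $G$ too. If $F$ stops early, the same two letters stop
$G$. If $F$ selects a mark, then $G$ contains the selected constraint and none
with the same word and a smaller mark.

For (iii), take the selected constraint, or two constraints that cause the
stop. Parts (i)--(iii) give consistency, locality and the dimension bound. The
last claim is (ii) with $F=\{(x,\mu)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $k=\lfloor\log_4n\rfloor$ and a single mark, which we omit from the
notation. We show that $\{C(x)\colon x\in\Z_4^k\}$ is a $(k+1)$-trap. Let
$S\subseteq C(x)$ have the same violators as $C(x)$, with $|S|\le k$.
Lemma~\ref{lem:state}(ii) gives $\st(S)=\st(C(x))=x$, so $x\in S$. Apply
Lemma~\ref{lem:escape} to $S\setminus\{x\}$. Then $S\subseteq C(x')$, and
$x'\in C(x')\setminus C(x)$ violates $C(x)$. Lemma~\ref{lem:trap} completes
the proof.
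\end{proof}

\subsection{An Example}

For $k=1$ and one mark, we get the following space on $\Z_4$, where $a$ is any
letter.
\begin{center}
\begin{tabular}{|c||c|c|c|}\hline
$G$ & $\emptyset$ & $\{a\}$ or $\{a-1,a\}$ & any other set\\ \hline
$\vi(G)$ & $\Z_4$ & $\{a+1,a+2\}$ & $\emptyset$\\ \hline
\end{tabular}
\end{center}
It is cyclic, since $\vi=\vi_w$ would imply
$w(\{a-1\})<w(\{a-1,a\})=w(\{a\})$ for all $a$. The existence of cycles in
dimension two is the closing question of the 2006 version of \cite{GMRS}. We
claim no priority for this small case; see also the study of cyclic spaces
in \cite{Skovron}.

\section{Subcube Partitions and Large Dimension}\label{sec:partitions}

Placing $\delta/2$ copies of the previous space side by side gives a lower
bound of order $\delta\log(n/\delta)$. To approach $\delta^2\log n$, we use
many more copies. Only $\delta/2$ of them will matter for any one set $G$, yet
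a refinement will have to pay for nearly $\delta^2$ of them.

\begin{defn}
Consider a finite set of \emph{cells}, each with a finite nonempty alphabet. A
\emph{pattern} assigns letters to some of the cells, and its size is the number
of these cells. A \emph{(subcube) partition} is a set $\cP$ of patterns such
that every full assignment extends exactly one of them. Its \emph{width} is
the maximum size of a pattern.

An \emph{adversary} answers queries to distinct cells by letters, each answer
depending only on the sequence of queries so far. We say that $\cP$ has
\emph{depth at least $D$} if there are at least $D$ cells and some adversary's
first $D-1$ answers never contain a pattern of $\cP$.
\end{defn}

\subsection{Partitions yield Traps}

\begin{prop}\label{prop:lift}
Let $\cP$ be a partition with $m$ cells, alphabets of size at most $s$, width
at most $\omega$, and depth at least $D$. For every $k\ge1$, there is a
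violator space with at most $m^2s4^k$ constraints and dimension at most
$2\omega$ that has a $kD$-trap.
\end{prop}

\begin{proof}
For a cell $i$ with (arbitrarily ordered) alphabet $\Sigma_i$, let
$(H_i,\vi_i)$ be the space of Section~\ref{sec:dimtwo} with the marks
$\{1,\dots,m\}\times\Sigma_i$, ordered lexicographically. We write $C_i$ for
its tolerated sets. Let $H$ be the disjoint union of the $H_i$.

A set $G\subseteq H$ defines a full assignment. Cell $i$ gets the letter
$\sigma$ if the state of $G\cap H_i$ has the form $(x,(j,\sigma))$, and a
fixed default letter otherwise. Let $\pi(G)\in\cP$ be the pattern that this
assignment extends, let $I(G)$ be the set of cells of $\pi(G)$, and define
\[
\vi(G)=\bigcup_{i\in I(G)}\vi_i(G\cap H_i).
\]
If $G$ has the same states as $F$ in all cells of $I(F)$, then
$\pi(G)=\pi(F)$, and so $\vi(G)=\vi(F)$. With this observation, the three
parts of Lemma~\ref{lem:state} give consistency, locality, and dimension at
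most $2\omega$.

To define the trap, take any ordering $i_1,\dots,i_m$ of the cells and any
words $x_1,\dots,x_m\in\Z_4^k$. Let $\sigma_1,\dots,\sigma_m$ be the
adversary's answers when the cells are queried in this order, and put
\[
G=\bigcup_{j=1}^mC_{i_j}\bigl(x_j,(j,\sigma_j)\bigr).
\]
Let $\cT$ consist of all these sets. The assignment defined by $G$ consists of
the adversary's answers. Hence $I(G)$ contains a cell $i_j$ with $j\ge D$.

Now let $S\subseteq G$ and $|S|<kD$. There is a position $r\le D$ with
$|S\cap H_{i_r}|<k$. Apply Lemma~\ref{lem:escape} to $x_r$ and the other words
occurring in $S\cap H_{i_r}$, obtaining $x'$. Form $G'\in\cT$ by moving the
cell $i_r$ to the end of the ordering and giving it the word $x'$. All other
cells keep their words. We compare $G$ and $G'$ in each $H_{i_j}$.
\begin{itemize}
\item For $j<r$, the position and the answer are unchanged, so $G$ and $G'$
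agree.
\item For $j>r$, the position drops to $j-1$. The mark decreases, whatever the
new answer is. Thus $G'\cap H_{i_j}$ properly contains $G\cap H_{i_j}$.
\item For $j=r$, the set $G'$ contains $S\cap H_{i_r}$ by the choice of $x'$.
It also contains a constraint with the word $x'$, which is not in $G$ because
$x_r\prec x'$.
\end{itemize}
Therefore $S\subseteq G'$, and $G'$ meets
$H_{i_j}\setminus G=\vi_{i_j}(G\cap H_{i_j})$ for every $j\ge r$. One of these
cells belongs to $I(G)$, so $G'\cap\vi(G)\ne\emptyset$.
\end{proof}

\subsection{A Narrow and Deep Partition}

Improving on G\"o\"os, Pitassi and Watson \cite{GPW}, Ambainis, Kokainis and
Kothari \cite{AKK} constructed partitions of width $\omega$ and depth
$\omega^{2-o(1)}$. They alternate AND and OR gates, and they make certificates
unambiguous with the ``cheat sheets'' of \cite{ABK}. We follow this plan. The
version below uses large alphabets, has polynomially many cells, and loses
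only a factor $O(\log^2\omega)$.

\begin{prop}\label{prop:partition}
Let $t\ge1$ and $N=t^24^t$. There is a partition with at most $3N^2$ cells,
alphabets of size at most $4N$, width at most $6t^22^t$, and depth at
least~$N$.
\end{prop}

We start from a Boolean formula in which all leaves are distinct variables.
Let $F_0$ be an AND of $t$ leaves, and let
\[
F_{j+1}=(F_j\vee F_j)\wedge(F_j\vee F_j),
\]
using four disjoint copies. The root is an AND of $t$ copies of $F_t$, so
there are $N$ leaves. A \emph{cut} of a leaf is that leaf, a cut of an AND
node is a cut of one child, and a cut of an OR node is a union of cuts of both
children. A node has value 0 exactly if one of its cuts consists of zeros. The
cuts of $F_j$ have size $2^j$.

Each leaf is a cell that holds a \emph{bit} and a \emph{label} from
$\{1,\dots,2N\}$. For every label $a$ and every OR node $v=F_j\vee F_j$, there
is a \emph{record} $R(a,v)$ of $2^j$ further cells, each holding the name of a
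leaf. The records with label $a$ form \emph{sheet} $a$. A sheet has
$\sum_{j<t}2t4^{t-j-1}2^j\le N$ cells, so there are at most $3N^2$ cells in
all.

For each node $v$ we define a set $\cP_v$ of patterns. They use only leaves in
the subtree of $v$ and records of nodes in that subtree. The patterns in a
subset $\cA_v$ are called \emph{accepting}, and the others \emph{rejecting}.

\paragraph{$v$ is a leaf.} Every assignment to this one cell is a pattern. It
is accepting if its bit is 1.

\paragraph{$v$ is an AND node.} An accepting pattern is a union of accepting
patterns of all children. A rejecting pattern is a union of a rejecting
pattern of one child and accepting patterns of all children to its left.

\paragraph{$v$ is an OR node with children $l$ and $r$.} For $\alpha\in\cA_r$,
let $a(\alpha)$ be the largest label of a leaf in $\alpha$. A \emph{check} of
$\alpha$ is a pattern that assigns letters to the cells of $R(a(\alpha),v)$,
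and, if these letters list a cut of $l$, also to the leaves of that cut. It
\emph{succeeds} if a cut is listed and all its bits are 0. Every full
assignment extends exactly one check of $\alpha$. The accepting patterns of
$v$ are
\begin{itemize}
\item the members of $\cA_l$, and
\item the unions $\alpha\cup\chi$, where $\chi$ is a successful check of
$\alpha\in\cA_r$.
\end{itemize}
For each rejecting pattern $\rho$ of $l$, we take as rejecting patterns of $v$
\begin{itemize}
\item the unions $\rho\cup\rho'$, where $\rho'$ is a rejecting pattern of $r$,
and
\item the unions $\rho\cup\alpha\cup\chi$, where $\chi$ is an unsuccessful
check of $\alpha\in\cA_r$ that agrees with $\rho$ on their common cells.
\end{itemize}

Proposition~\ref{prop:partition} follows from the next two lemmas.

\begin{lem}\label{lem:width}
Every $\cP_v$ is a partition, and the bits of every accepting pattern force
$v$ to have value $1$. At the root, the width is at most $6t^22^t$.
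\end{lem}

\begin{proof}
We use induction. The claim about bits is immediate, and it shows that
accepting patterns contain leaves, so that $a(\alpha)$ is defined. The
partition property is clear at leaves and AND nodes. At an OR node, an
assignment that extends a member of $\cA_l$ gives $l$ the value 1. It extends
no successful check and no rejecting pattern of $l$, and hence no other
pattern of $v$. Any other assignment extends a unique rejecting pattern of
$l$, a unique pattern of $r$, and, if the latter is accepting, a unique check
of it. These select exactly one pattern of the remaining three types.

Let $f_j$ and $g_j$ be the maximum sizes of an accepting pattern and of any
pattern of $F_j$. Then $f_0=g_0=t$. For $F_j\vee F_j$, a check has size at
most $2^{j+1}$, so the two maxima are at most $f_j+2^{j+1}$ and
$2g_j+2^{j+1}$. Consequently,
\[
f_{j+1}\le2f_j+2^{j+2},\qquad g_{j+1}\le2g_j+f_j+2^{j+2}.
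\]
The first recurrence gives $f_j\le(t+2j)2^j$. For $j<t$, the second then gives
$g_{j+1}/2^{j+1}\le g_j/2^j+3t$. Thus $f_t\le3t2^t$ and $g_t\le(t+3t^2)2^t$,
and the width at the root is at most $(t-1)f_t+g_t\le6t^22^t$.
\end{proof}

\begin{lem}
The partition at the root has depth at least $N$.
\end{lem}

\begin{proof}
Call a node \emph{complete} once all its leaves have been queried. During the
first $N-1$ queries, the adversary follows the rules below; later answers are
irrelevant.

When a leaf is queried, let $v$ be the highest node that becomes complete. The
leaf gets the bit that is neutral for the parent of $v$, namely 1 for AND and
0 for OR. Its label is the smallest $a$ that exceeds all earlier labels and
whose sheet has not been touched by a query. At this moment, the adversary
fixes sheet $a$. For every OR node $u$ whose left child is complete with value
0, the record $R(a,u)$ lists a cut of that child consisting of zeros. Other
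records are filled arbitrarily. Queries to fixed sheets are answered
accordingly, and queries to other sheets arbitrarily.

Suppose that the first $N-1$ answers contain a pattern $\pi$ of the root. Some
leaf is still unqueried. Continue by querying all remaining leaves under the
same rules, giving the very last leaf the bit 1. In total, $N$ labels are used
and at most $N-1$ are skipped, so the labels suffice. Extend the answers and
the fixed sheets to a full assignment $\xi$.

By induction over time, a child completed before its parent has the neutral
value, and the following holds:
\begin{quote}
$(*)$ The value of a node equals the bit of its last queried leaf, and
flipping this bit alone flips the value.
\end{quote}
Indeed, all siblings along the path from that leaf to the node were completed
before their parents, and so they are neutral.

We claim that $\xi$ extends an accepting pattern of every node $v$ of value 1.
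Proceeding upwards from the leaves, the only case that needs an argument is an
OR node whose children $l$ and $r$ have values 0 and 1. Since the value of $r$
is not neutral, $r$ was completed after $l$. Let $\xi$ extend
$\alpha\in\cA_r$. By $(*)$ and Lemma~\ref{lem:width}, $\alpha$ contains the
last queried leaf of $r$. Labels increase with time, so $a(\alpha)$ is the
label of this leaf. When its sheet was fixed, $l$ was already complete with
value 0. Hence the check of $\alpha$ in $\xi$ succeeds, proving the claim.

The root has value 1, so $\pi$, its only pattern extended by $\xi$, is
accepting. Flipping the bit of the very last leaf gives an assignment that
still extends $\pi$, but has root value 0 by $(*)$. This contradicts
Lemma~\ref{lem:width}.
\end{proof}

\subsection{Combining the Constructions}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For $2\le\delta<24$, the claim follows from part (ii) if $c$ is small enough.
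Otherwise, let $t\ge1$ be maximal with $12t^22^t\le\delta$. Then
$\delta<96t^22^t$ and $t\le\log_2\delta$, so $N=t^24^t$ satisfies
\[
\frac{\delta^2}{(96\log_2\delta)^2}\le N\le\frac{\delta^2}{144}.
\]
Put $k=\lceil\log_4(n/\delta^{10})\rceil$. Since $n\ge\delta^{11}$, we have
$k\ge\frac1{11}\log_4n$. Propositions~\ref{prop:lift} and~\ref{prop:partition}
give a violator space of dimension at most $\delta$ with at most
\[
(3N^2)^2\cdot4N\cdot4^k\le\tfrac14\delta^{10}4^k\le n
\]
constraints. It has a $kN$-trap, and Lemma~\ref{lem:trap} yields the bound.
\end{proof}

\section{Traps in Complementarity Problems and Grid USO}\label{sec:glcp}

We now prove Theorem~\ref{thm:glcp} by realizing nested cycles of length three
with linear inequalities in $\R^3$.

\subsection{The GLCP as a Violator Space}

A GLCP \cite{CD} is given by affine functions $\ell_h(z)=M_hz+q_h$ on
$\R^\delta$, indexed by a set $H$ of \emph{rows}. The rows are divided into
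blocks $\Pi_i$, one for each coordinate. A solution for $G\subseteq H$ is a
point $z$ with
\[
\min\bigl(\{z_i\}\cup\{\ell_h(z)\colon h\in G\cap\Pi_i\}\bigr)=0
\qquad\text{for all }i .
\]
The task is to find a solution for $H$. One calls $M$ a
\emph{$\mathrm P$-matrix} if every square matrix whose $i$-th row comes from
$\Pi_i$ has only positive principal minors.

We take three blocks, indexed by $\Z_3$, with rows of the form
\begin{equation}\label{eq:rows}
\ell_h(z)=z_i+a_hz_{i+1}-c_h,\qquad h\in\Pi_i,\quad a_h>0 .
\end{equation}
This sign pattern is familiar from the cyclic linear complementarity problems
of Stickney and Watson \cite{StW} and Morris \cite{Morris}. All proper
principal minors equal 1, and all determinants have the form $1+aa'a''$. So we
have a $\mathrm P$-matrix however large or small the slopes $a_h$ are, and the
construction will rely on this freedom.

The conditions for $G$ can be written as $z_i=g_i(z_{i+1})$, where
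\[
g_i(\zeta)=\max\bigl(\{0\}\cup\{c_h-a_h\zeta\colon h\in G\cap\Pi_i\}\bigr).
\]
The function $g_0\circ g_1\circ g_2$ is continuous and nonincreasing, so it
has exactly one fixed point. Thus $G$ has a unique solution $z(G)$. The
violator space of the GLCP is given by
\[
\vi(G)=\{h\in H\colon\ell_h(z(G))<0\}.
\]
Consistency is clear. If $F\subseteq G$ and $G\cap\vi(F)=\emptyset$, then
$z(F)$ is a solution for $G$, which gives $z(F)=z(G)$ and locality. The
solution is preserved if we keep only one vanishing row for each positive
coordinate, so the dimension is at most 3.

\subsection{Nested Cycles of Cones}

\begin{lem}\label{lem:cones}
For every $k\ge0$, there are points $p_x\in\R^3$ and slopes $a_{x,i}>0$, for
$x\in\Z_3^k$ and $i\in\Z_3$, such that the functions
\[
\ell_{x,i}(z)=(z-p_x)_i+a_{x,i}(z-p_x)_{i+1}
\]
satisfy $\ell_{y,i}(p_x)>0$ for all $i$ whenever $y\prec x$.
\end{lem}

\begin{proof}
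For $k=0$, take the origin and slopes 1. Suppose that we have a system for
$k$, with all slopes in $[1/K,K]$. Let
\[
t_0=(0,0,0),\qquad t_1=(-2,1,1),\qquad t_2=(-1,-1,2).
\]
For each $s\in\Z_3$, the vector $t_{s+1}-t_s$ has $-2$ in coordinate $s$ and 1
in the other two. Let $D_s$ be the linear map that multiplies coordinate $s$
by $3K$ and preserves the others. For a word $sx$ of length $k+1$ and a small
$\varepsilon>0$, put $p_{sx}=t_s+\varepsilon D_sp_x$ and
\[
a_{sx,s}=3Ka_{x,s},\qquad a_{sx,s+1}=a_{x,s+1},\qquad
a_{sx,s-1}=\frac{a_{x,s-1}}{3K}.
\]

For words with the same first letter, $\ell_{sy,i}(p_{sx})$ equals
$3K\varepsilon\,\ell_{y,i}(p_x)$ if $i=s$, and $\varepsilon\,\ell_{y,i}(p_x)$
otherwise. So the required inequalities are inherited.

The remaining related pairs are $sy\prec(s+1)x$, with $x$ and $y$ arbitrary.
As $\varepsilon\to0$, the values $\ell_{sy,i}(p_{(s+1)x})$ for $i=s,s+1,s-1$
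tend to
\[
-2+3Ka_{y,s}\ge1,\qquad1+a_{y,s+1}>1,\qquad
1-\frac{2a_{y,s-1}}{3K}\ge\frac13,
\]
respectively. All of them are positive for sufficiently small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glcp} for the GLCP]
Translate the system of Lemma~\ref{lem:cones} so that all $p_x$ have positive
coordinates. Use the $3^{k+1}$ functions $\ell_{x,i}$ as rows, with
$\ell_{x,i}$ in block $i$. They have the form \eqref{eq:rows}. Let $J_x$ be
the set of the three rows with word $x$, and put
\[
G_x=J_x\cup\bigcup_{y\prec x}J_y .
\]
At $p_x$, the rows of $J_x$ vanish and all other rows of $G_x$ are positive.
Hence $z(G_x)=p_x$.

We show that the sets $G_x$ form a $(k+3)$-trap. If $S\subseteq G_x$ and
$\vi(S)=\vi(G_x)$, then $z(S)=p_x$. As $p_x$ is positive, $S$ contains a row
vanishing at $p_x$ in every block. This means $J_x\subseteq S$, and in
particular the dimension is exactly 3.

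If also $|S|<k+3$, then fewer than $k$ words other than $x$ occur in $S$.
Lemma~\ref{lem:escape} gives $x'$ with $x\prec x'$ and $S\subseteq G_{x'}$. If
$G_{x'}$ did not meet $\vi(G_x)$, then $p_x$ would be a solution for $G_{x'}$,
since $J_x\subseteq G_{x'}$. This would give $p_x=p_{x'}$, although the rows
of $J_x$ vanish at $p_x$ and are positive at $p_{x'}$.
\end{proof}

For illustration, here is the instance for $k=1$, translated by $(3,2,1)$.
Each point strictly satisfies the inequalities of the cyclically preceding
line.
\begin{center}
\begin{tabular}{|c|c||c|c|c|}\hline
$x$ & $p_x$ & block 0 & block 1 & block 2\\ \hline
0 & $(3,2,1)$ & $z_0+3z_1\ge9$ & $z_1+z_2\ge3$ & $z_2+z_0/3\ge2$\\
1 & $(1,3,2)$ & $z_0+z_1/3\ge2$ & $z_1+3z_2\ge9$ & $z_2+z_0\ge3$\\
2 & $(2,1,3)$ & $z_0+z_1\ge3$ & $z_1+z_2/3\ge2$ & $z_2+3z_0\ge9$\\ \hline
\end{tabular}
\end{center}

\subsection{Passing to the Grid}

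The vertices of a \emph{grid} are the sets with one element from each block,
and two vertices are adjacent if they differ in one block. Every set $G$ that
meets all blocks spans a subgrid. A \emph{USO} is an orientation in which each
such subgrid has exactly one sink. In the associated violator space
\cite[Section~5]{GMRS}, the violators of $G$ are the elements that enter along
the outgoing edges of this sink in the whole grid, and the sink is the unique
basis of $G$. (If $G$ misses some blocks, its violators are the elements of
those blocks.) We use the standard passage from a GLCP to a USO \cite{GMR},
which is easy to verify for our instances.

\begin{proof}[Proof of Theorem~\ref{thm:glcp} for the grid]
Add to block $i$ the function $z_i$, regarded as a row with $a_h=c_h=0$. The
three rows of any vertex $J$ have a unique common zero $z_J$. We may assume
that $\ell_h(z_J)\ne0$ for all $h\notin J$. Indeed, each of these numbers is a
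nonconstant affine function of the offsets $c_h$ of the original rows. Small
movements of the points $p_x$ vary these offsets over an open set and preserve
all our strict inequalities.

Let $J'$ arise from $J$ by exchanging $h$ for $h'$ in block $i$. Direct the
edge from $J$ to $J'$ if $\ell_{h'}(z_J)<0$. On the line where the two common
rows vanish, $z_{i+1}$ is a nondecreasing function of $z_i$. Thus $\ell_h$ and
$\ell_{h'}$ both increase strictly with $z_i$ on this line. Their zeros are
distinct, so the edge gets exactly one direction.

A vertex $J\subseteq G$ is a sink of the subgrid of $G$ exactly if $z_J$
solves
\[
z_i=\max\{c_h-a_hz_{i+1}\colon h\in G\cap\Pi_i\},\qquad i\in\Z_3 .
\]
By the fixed point argument above, this system has one solution. By our
assumption, the solution equals $z_J$ for exactly one $J\subseteq G$. So we
have a USO.

The sink of $G_x$ is $J_x$. Therefore $G_x$ has the same violators as in the
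GLCP, and every subset of $G_x$ with these violators contains $J_x$. The sets
$G_{x'}$ from the preceding proof now show that the $G_x$ form a $(k+3)$-trap
here as well.
\end{proof}

Three blocks are needed for a grid, because two-dimensional grid USO have no
directed cycles \cite{GMR}. To obtain a refinement in that case, number the
vertices increasingly along the edges, starting from 2. Let $w(G)$ be the
number of the sink of $G$, or the number of blocks met by $G$ if one is missed.
The sink of a subgrid is its highest vertex, so $w$ is monotone and
$\vi_w=\vi$, which also gives locality.

\section{Conclusions}

Violator spaces of fixed dimension remain more general than LP-type problems
of fixed dimension even when the two dimensions may differ and additional
violators are allowed. The gap is logarithmic in the number of constraints,
and it occurs for complementarity problems in three variables. These are
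statements about structure. The refinement of Section~\ref{sec:upper} is built
from the whole violator mapping, and the traps do not affect Clarkson's
algorithms, which select their constraints by random sampling.

We have not closed the gap of order $\log^2\delta$ in Theorem~\ref{thm:main}.
By Proposition~\ref{prop:lift}, partitions of width $\omega$ and depth
$\Omega(\omega^2)$, over alphabets of any size, would close it for all $n$
that are large enough in terms of $\delta$. We also do not know whether a
nearly quadratic dependence on $\delta$ occurs for $\mathrm P$-matrix GLCP or
for grid USO.

\end{document}
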